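\documentclass[fleqn,12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\PX}{\mathrm{P}^X}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\FB}{\mathcal{F}_B}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\abs}{abs}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{Local Learning and Error Estimation for Kernel Classes
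from Polylogarithmically Many Labels}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning the best function in a ball of radius $B$ in a reproducing kernel
Hilbert space can take order $B^2$ labels. One often needs less than the whole
function, namely its value at one point or its error. For Lipschitz functions
these two tasks are known to need few actively chosen labels, whereas only a
square-root saving was available for kernel classes. In this paper it is proven
that, for the least squares loss, $O(\eps^{-4}\log^{d+3}(B/\eps))$ labels suffice
for both tasks at accuracy $\eps$. This holds for every scale mixture of Gaussian
kernels on $\R^d$, every bandwidth and every distribution with bounded labels.
For Mat\'ern kernels the exponent of the logarithm drops to $2$. For the Gaussian
kernel and $d\ge2$, the optimal exponent lies between $d-1$ and $d$ for local
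learning and between $(d-1)/2$ and $d/2$ for error estimation. The upper bounds
rest on a bound for the absolute weights of kernel ridge regression that holds
for arbitrary point sets.

\vspace*{1ex}\noindent\textbf{Keywords:} local learning, active learning,
estimating learnability, kernel methods, Lebesgue constants
\end{abstract}

\section{Introduction}

In many learning problems unlabeled data are cheap and labels are expensive.
Before paying for the labels needed to fit a rich class of functions, one would
like to know how small an error this class can achieve. Similarly, if predictions
are needed at only a few points, one would like to pay only for those. The first
task is called \emph{error estimation}, distance estimation or estimating
learnability, cf.\ \citet{blum2018,kong2018}. The second was formalized as
\emph{active local learning} by \citet{backurs2020}. They asked for label
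complexities that do not depend on the complexity of the class, and obtained
them for bounded Lipschitz functions.

To our knowledge, the corresponding question for the classes underlying kernel
methods has remained open. These classes are balls in reproducing kernel Hilbert
spaces (RKHSs), and their complexity is governed by the radius $B$ and by the
bandwidth of the kernel. The difficulty is that an RKHS norm, unlike a Lipschitz
condition, is a global constraint. Functions in the Gaussian RKHS are even
analytic, so they cannot be cut into pieces and reassembled. Moreover, no
regularity of the input distribution may be assumed.

We answer the question for the least squares loss. For all radial kernels in the
sense of Definition~\ref{def:radial}, both tasks can be solved with a number of
labels that is independent of the bandwidth and of the distribution, and
polylogarithmic in $B$. Complete independence of $B$ is impossible: for the
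Gaussian kernel in dimension $d\ge2$, we prove lower bounds that match the upper
bounds within one factor of $\log B$. The main step is a deterministic result.
The smoother matrix of kernel ridge regression is a contraction, and we show that
its norm is still polylogarithmic after every entry has been replaced by its
absolute value, wherever the points lie.

Section~\ref{sec:pre} introduces the kernels and the notation.
Section~\ref{sec:local} reviews earlier work and defines the two tasks. The
results are stated in Section~\ref{sec:main} and discussed in
Section~\ref{sec:disc}. All proofs are in the appendices.

\section{Prerequisites}\label{sec:pre}

We begin with the kernels under consideration.

\begin{definition}\label{def:radial}
A kernel $k$ on $\R^d$ is called \emph{radial} if there is a probability measure
$\pi$ on $(0,\infty]$ such that
\[
k(x,x')=\int \exp\Big(-\frac{|x-x'|^2}{2\gamma^2}\Big)\dd\pi(\gamma).
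\]
\end{definition}

By \citet{schoenberg1938}, these are exactly the continuous functions of
$|x-x'|$ that equal $1$ at the origin and are positive definite in every
dimension. The class is closed under changes of bandwidth.

\begin{example}
Point masses $\pi$ on $(0,\infty)$ give the Gaussian kernels. Rational quadratic,
inverse multiquadric and Mat\'ern kernels are radial as well. Up to a rescaling
of $\R^d$, the Mat\'ern kernel of smoothness $\nu>0$ is the Fourier transform of
the probability density proportional to $(1+|\xi|^2)^{-\nu-d/2}$. The case
$\nu=1/2$ is the Laplace kernel.
\end{example}

\begin{assumption}\label{ass}
Let $k$ be a radial kernel on $\R^d$ with RKHS $H$, and let $B\ge2$. Let $(X,Y)$
have an arbitrary Borel distribution $\PP$ on $\R^d\times[-1,1]$, with marginal
$\PX$ on $\R^d$.
\end{assumption}

We write
\[
\risk(f):=\E(Y-f(X))^2,\qquad \FB:=\{f\in H:\|f\|_H\le B\},\qquad
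\risk_B:=\min_{f\in\FB}\risk(f).
\]
The image of $\FB$ in $L_2(\PX)$ is closed and convex. The minimizer $f_B$ is the
projection of $\E[Y|X=\cdot\,]$ onto this set, and is thus $\PX$-almost surely
unique.

For points $x_1,\dots,x_n\in\R^d$, not necessarily distinct, and $\tau>0$, let
\begin{equation}\label{eq:M}
K:=(k(x_i,x_j))_{i,j},\quad M:=K(K+\tau I)^{-1},\quad
N:=2+n+n/\tau,\quad L:=\log N.
\end{equation}
The \emph{smoother matrix} $M$ maps the labels to the fitted values of kernel
ridge regression.

For a matrix $S$, we denote the spectral norm by $\|S\|$, the Frobenius norm by
$\|S\|_F$, and the matrix with entries $|S_{ij}|$ by $\abs(S)$. For
$A,A'\subseteq\R^d$, the block $S_{AA'}$ consists of the entries with $x_i\in A$
and $x_j\in A'$. The positive semidefinite order is $\preceq$, and $\ball(c,r)$
is a closed Euclidean ball. Constants hidden in $\lesssim$, $\asymp$ and
$O(\cdot)$ depend only on $d$, and also on $\nu$ in statements specific to
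Mat\'ern kernels.

\section{Local Approach}\label{sec:local}

Section~\ref{sec:overview} describes what is known about learning from few labels
and about the weights of kernel estimators. Section~\ref{sec:model} specifies the
model.

\subsection{Overview of existing approaches}\label{sec:overview}

\citet{balcan2012} introduced property testing with label queries to an unlabeled
pool, and \citet{blum2018} estimated the error of the best union of intervals in
this model. The work closest to ours is \citet{backurs2020}. They solve both
tasks for bounded Lipschitz functions by fitting independent pieces on a random
partition, and they also estimate the error of Nadaraya--Watson rules, whose
weights are explicit and non-negative. \citet{blanc2020} obtain polylogarithmic
label complexities for decision tree heuristics with monotone targets and uniform
inputs. For linear regression with known covariance, \citet{kong2018} estimate
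the optimal error from a number of samples proportional to the square root of the
dimension. The effective dimension of $\FB$ can be of order $B^2$, so such a
saving corresponds to order $B$ labels.

Training a separate predictor on each region of the input space goes back at
least to \citet{bottou1992}, see \citet{meister2016} for kernel methods. Such a
predictor can have a risk far below $\risk_B$, because its pieces need not fit
together. It therefore reveals neither $f_B$ nor $\risk_B$.

We instead subsample the labels of the global estimator, which requires control
of the sum of its absolute weights, the Lebesgue function. For regular designs,
these weights are described by equivalent kernels \citep{silverman1984}. For
interpolation with kernels of finite smoothness at quasi-uniform points, Lebesgue
constants were bounded by \citet{demarchi2010} and \citet{hangelbroek2010}. These
results do not cover samples from an arbitrary distribution, which may cluster on
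many scales or lie close to an algebraic variety.

\subsection{Prerequisites regarding local learning}\label{sec:model}

An algorithm knows $k$, $B$ and $\eps$. It sees the inputs of a pool
$(x_1,y_1),\dots,(x_n,y_n)$ of independent observations from $\PP$, and it may
query their labels adaptively and at random. Only label queries are counted.

\begin{definition}\label{def:tasks}
An algorithm that makes at most $q$ queries is
\begin{itemize}
\item[(i)] an \emph{$\eps$-error estimator with $q$ labels} if it returns a
number $\hat\risk$ with $\E|\hat\risk-\risk_B|\le\eps$ for every $\PP$;
\item[(ii)] an \emph{$\eps$-local learner with $q$ labels} if, given also a point
$x\in\R^d$, it returns a number $\hat f(x)$ such that
$\E(\hat f(X)-f_B(X))^2\le\eps$ for every $\PP$.
\end{itemize}
The expectations are over the pool, the randomness of the algorithm and an
independent test point $X\sim\PX$.
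\end{definition}

\begin{remark}
The learner of \citet{backurs2020} returns exact values of a nearly optimal
member of the class, whereas (ii) asks for approximate values of the optimal
member. The former implies the latter, because
$\|f-f_B\|_{L_2(\PX)}^2\le\risk(f)-\risk_B$ for $f\in\FB$. Our lower bound thus
applies to both versions, and our upper bounds concern (ii). Once the pool and
the random seed are fixed, $\hat f$ is a single function on $\R^d$, and (ii)
gives $\E\risk(\hat f)\le\risk_B+2\sqrt\eps+\eps$.
\end{remark}

\begin{remark}\label{rem:baseline}
Suppose that $k$ vanishes at infinity. Let $\PX$ be uniform on
$\lfloor B^2/2\rfloor$ points that are so far apart that their kernel matrix is
at least $I/2$. Every sign pattern on these points is then realized in $\FB$.
Hence, learning $f_B$ everywhere takes order $B^2$ labels, even actively.
Furthermore, a random sign pattern cannot be told from pure noise before some
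point has been labeled twice. Error estimation from passively drawn labels
therefore takes at least order $B$ of them.
\end{remark}

\section{Label Complexity of Kernel Classes}\label{sec:main}

We first bound the absolute weights, then derive the upper bounds on the number
of labels, and finally turn to lower bounds. Throughout this section, let
\begin{equation}\label{eq:kappa}
\kappa:=\begin{cases}
d+3&\text{for a general radial kernel},\\
d&\text{for a Gaussian kernel},\\
2&\text{for a Mat\'ern kernel}.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:weights}
For every radial kernel, all $x_1,\dots,x_n\in\R^d$ and all $\tau>0$, the
smoother matrix \eqref{eq:M} satisfies
\[
\|\abs(M)\|^2\lesssim L^{\kappa}.
\]
In particular, $\frac1n\sum_{i}\big(\sum_j|M_{ij}|\big)^2\lesssim L^\kappa$.
\end{theorem}

The constant for general radial kernels does not depend on $\pi$. For comparison,
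the generic bound $\|\abs(M)\|^2\le\|M\|_F^2\le\tr M$ gives the effective
dimension, which can be of order $n/\tau$ when $1\le\tau\le n$.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} be satisfied and let $\eps\in(0,1/2]$. With a pool of
size $O(B^4/\eps^4)$, there are an $\eps$-local learner and an $\eps$-error
estimator with
\[
O\big(\eps^{-4}\log^{\kappa}(B/\eps)\big)
\]
labels. For a Gaussian kernel, there is an $\eps$-error estimator with
$O(\eps^{-4}\log^{d/2}(B/\eps))$ labels.
\end{theorem}

By Remark~\ref{rem:baseline}, this is an exponential saving over learning the
whole function and over every passive estimator. The next theorem shows that the
dependence on $B$ cannot be removed and that the exponent has to grow with $d$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and let $k$ be a Gaussian kernel. There are $\eps_0,B_0>0$, depending
only on $d$, such that for $B\ge B_0$ and every pool size,
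\begin{itemize}
\item[(i)] every $\eps_0$-local learner needs $q\gtrsim(\log B)^{d-1}$ labels;
\item[(ii)] every $\eps_0$-error estimator needs
$q\gtrsim(\log B)^{(d-1)/2}/\sqrt{\log\log B}$ labels.
\end{itemize}
Both statements hold even if the algorithm knows $\PX$.
\end{theorem}

\begin{example}
For the Gaussian kernel on $\R^3$ and a small fixed $\eps$, error estimation is
possible with $O(\log^{3/2}B)$ labels, whereas local learning needs at least
order $\log^2B$. More generally, for every $d\ge3$, finding the error of the best
function is asymptotically cheaper than evaluating it at one random point.
\end{example}

\begin{remark}
The local learner of Theorem~\ref{thm:upper} turns any exponent valid in
Theorem~\ref{thm:weights} into a label bound with that exponent. By
Theorem~\ref{thm:lower}(i), the exponent for Gaussian kernels in
Theorem~\ref{thm:weights} can therefore not be reduced below $d-1$. Intuitively,
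$\FB$ acts as a sharp spherical frequency cutoff, and the same exponent governs
the squared Lebesgue constants of spherical Fourier sums, cf.\
\citet{liflyand2006}.
\end{remark}

\section{Discussion}\label{sec:disc}

We have shown that the best function in the RKHS ball of any radial kernel can be
evaluated locally, and its error estimated, from polylogarithmically many labels
in every fixed dimension. No condition on the input distribution or on the
bandwidth is needed. For the Gaussian kernel in dimension at least two, a
polylogarithmic number is also necessary, and the exponents are determined up to
an additive $1$ for local learning and $1/2$ for error estimation.

We have not closed these last gaps, and we do not know whether the factor
$\log^2B$ for Mat\'ern kernels can be replaced by a constant. The dependence on
$\eps$ has not been optimized. Our algorithms save labels rather than
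computation, since they use the kernel matrix of the whole pool. Finally, they
rely on the linearity of kernel ridge regression in the labels, so other loss
functions require further ideas.

\appendix

\section{Auxiliary Results}

The first five lemmas are needed for Theorem~\ref{thm:weights} and use the
notation \eqref{eq:M}. The last two are needed for Theorem~\ref{thm:lower}.

For an even integrable function $\rho\ge0$ on $\R^d$, $u\in\C^n$ and
$\zeta\in\C^d$, put
\[
G[\rho]_{ij}:=\int e^{\ii\xi\cdot(x_i-x_j)}\rho(\xi)\dd\xi,\quad
R[\rho]:=(I+G[\rho])^{-1},\quad
\hat u(\zeta):=\sum_ju_je^{-\ii\zeta\cdot x_j},
\]
where the dot product is bilinear. The matrix $G[\rho]$ is real and symmetric,
and $u^*G[\rho]u=\int|\hat u|^2\rho$. Hence, $G[\rho]$ is increasing and
$R[\rho]$ is decreasing in $\rho$.

\begin{definition}
Let $\ell>0$. Such a function $\rho$ is called \emph{$\ell$-local} if it extends
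holomorphically to $\{\zeta\in\C^d:|\mathrm{Im}\,\zeta|<2/\ell\}$ and
\[
|\rho(\xi+\zeta)-\rho(\xi)|\le\rho(\xi)/2\qquad
\text{for all }\xi\in\R^d,\ \zeta\in\C^d,\ |\zeta|<2/\ell .
\]
\end{definition}

The zero function is $\ell$-local. So are sums, and bounded integrable mixtures,
of $\ell$-local functions. The property is preserved when $\ell$ is increased.
The first lemma uses the conjugation argument of \citet{combes1973}.

\begin{lemma}\label{lem:ct}
Let $\rho$ be $\ell$-local, let $\eta\in\R^d$ with $|\eta|\le1/\ell$, and let
$D:=\mathrm{diag}(e^{\eta\cdot x_i})$. For $v\in\C^n$ and $u:=DR[\rho]v$,
\[
\|u\|\le\|Dv\|\qquad\text{and}\qquad u^*G[\rho]u\le\|Dv\|^2 .
\]
Moreover, $\|R[\rho]_{QQ'}\|\le e^{-\dist(Q,Q')/\ell}$ for any two cubes $Q,Q'$.
\end{lemma}

\begin{proof}
Shifting the contour of integration gives
\[
(DG[\rho]D^{-1})_{ij}=\int e^{\ii\xi\cdot(x_i-x_j)}\rho(\xi+\ii\eta)\dd\xi .
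\]
The shift is justified by $|\rho(\xi+\ii s\eta)|\le\frac32\rho(\xi)$ for
$s\in[0,1]$: on almost every line parallel to $\eta$, the function $\rho$ is
integrable and so tends to zero along some sequence in each direction.

We have $(I+DG[\rho]D^{-1})u=Dv$ and
$\mathrm{Re}\,\rho(\xi+\ii\eta)\ge\rho(\xi)/2$. Multiplying by $u^*$ and taking
real parts yields $\|u\|^2+\frac12u^*G[\rho]u\le\|u\|\|Dv\|$, which implies the
first two bounds. In particular $\|DR[\rho]D^{-1}\|\le1$. The last bound follows
by choosing $\eta$ such that $\eta\cdot(x-x')\ge\dist(Q,Q')/\ell$ for all
$x\in Q$ and $x'\in Q'$, which is possible by convexity.
\end{proof}

The next lemma is the central one. It bounds the degrees of freedom that an
increase of the spectral density adds within one cube, by a quantity that does
not depend on the positions of the points. An \emph{$\ell$-grid} is a partition
of $\R^d$ into half-open lattice cubes of side $\ell$.

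\begin{lemma}\label{lem:trace}
Let $\rho\le\rho'$ be $\ell$-local, let $\Delta:=R[\rho]-R[\rho']$, and let
$Q,Q'$ range over an $\ell$-grid.
\begin{itemize}
\item[(i)] For every $Q$,
\[
\tr\Delta_{QQ}\lesssim\theta_\ell(\rho,\rho'):=
\ell^d\int\log\frac{\rho'(\xi)+\ell^d/n}{\rho(\xi)+\ell^d/n}\dd\xi .
\]
\item[(ii)] If $\tr\Delta_{QQ}\le\theta$ for all $Q$, then
$\|\Delta_{QQ'}\|_F^2\le2\theta e^{-\dist(Q,Q')/\ell}$ and
$\|\abs(\Delta)\|\lesssim\sqrt\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By translating the points, we may assume $0\in Q$. For $s\in[0,1]$, the
function $\rho_s:=(1-s)\rho+s\rho'$ is $\ell$-local. With $R_s:=R[\rho_s]$, we
have $\Delta=\int_0^1R_sG[\rho'-\rho]R_s\dd s$ and therefore
\begin{equation}\label{eq:traceformula}
\tr\Delta_{QQ}=\int_0^1\!\!\int S_s(\xi)\,(\rho'-\rho)(\xi)\dd\xi\dd s,\qquad
S_s(\xi):=\sum_{i:\,x_i\in Q}|\widehat{R_se_i}(\xi)|^2 .
\end{equation}
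By the Cauchy--Schwarz inequality, $S_s(\xi)$ is the supremum of
$|\hat u(\xi)|^2$ over $u=R_sv$, where $v\in\C^n$ is a unit vector supported on
the points in $Q$.

Fix such a $v$. Since $\|u\|\le1$, we have $|\hat u|^2\le n$ on $\R^d$. For
$|\eta|\le1/\ell$, we have $\hat u(\xi+\ii\eta)=\widehat{Du}(\xi)$ and
$\|Dv\|\le e^{\sqrt d}$, so Lemma~\ref{lem:ct} gives
\[
\int|\hat u(\xi+\ii\eta)|^2\rho_s(\xi)\dd\xi\lesssim1 .
\]
The function $|\hat u|^2$ is subharmonic on $\C^d=\R^{2d}$. We average it over
the ball of radius $1/\ell$ around $\xi_0\in\R^d$ and use
$\rho_s(\xi_0)\le2\rho_s(\xi)$ for $|\xi-\xi_0|\le1/\ell$. This yields
\[
\rho_s(\xi_0)|\hat u(\xi_0)|^2\lesssim
\ell^{2d}\int_{|\eta|\le1/\ell}\int|\hat u(\xi+\ii\eta)|^2\rho_s(\xi)\dd\xi\dd\eta
\lesssim\ell^d .
\]
Together, the two bounds give $S_s\lesssim\ell^d/(\rho_s+\ell^d/n)$. Inserting
this into \eqref{eq:traceformula} and integrating over $s$ proves (i).

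(ii) As $\Delta\succeq0$, the nuclear norm of $\Delta_{QQ'}$ is at most
$(\tr\Delta_{QQ}\tr\Delta_{Q'Q'})^{1/2}\le\theta$. Its spectral norm is at most
$2e^{-\dist(Q,Q')/\ell}$ by Lemma~\ref{lem:ct}. The product of these two norms
bounds $\|\Delta_{QQ'}\|_F^2$. Finally, $\|\abs(\Delta)\|$ is at most the spectral
norm of the symmetric matrix $(\|\Delta_{QQ'}\|_F)_{Q,Q'}$, whose row sums are
$O(\sqrt\theta)$.
\end{proof}

Gaussian densities decay too fast to be local, but a negligible perturbation
repairs this. Let $g$ be the standard normal density on $\R^d$, and put
\[
\phi(\xi):=(1+\xi\cdot\xi)^{-d},\qquad\tilde g:=g+N^{-3}\phi,\qquad
g_\gamma:=\gamma^dg(\gamma\,\cdot),\qquad
\tilde g_\gamma:=\gamma^d\tilde g(\gamma\,\cdot).
\]
The Gaussian kernel matrix of bandwidth $\gamma$ is $K_\gamma:=G[g_\gamma]$, and
$K_\infty$ denotes the all-ones matrix. Since $g$ and $\tilde g$ are radially
decreasing,
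\begin{equation}\label{eq:dyadic}
g_\gamma\le2^dg_h\quad\text{and}\quad\tilde g_\gamma\le2^d\tilde g_h
\qquad\text{for }\gamma\in[h,2h].
\end{equation}
The matrix $G[\tilde g_\gamma]-K_\gamma$ is positive semidefinite with trace
$O(nN^{-3})$, so
\begin{equation}\label{eq:perturb}
\tau^{-1}\|G[\tilde g_\gamma]-K_\gamma\|_F
\le\tau^{-1}\tr(G[\tilde g_\gamma]-K_\gamma)\lesssim N^{-2}.
\end{equation}

\begin{lemma}\label{lem:gauss}
There are $C_0,C_1\ge1$, depending only on $d$, such that the following hold for
all $h>0$.
\begin{itemize}
\item[(i)] $\tilde g_h$ is $C_0h\sqrt L$-local.
\item[(ii)] If $\ell=2C_0h\sqrt L$ and $0\le\rho'-\rho\le W\tilde g_h$ with
$nW\lesssim N^3$, then $\theta_\ell(\rho,\rho')\lesssim L^{d+1}$.
\item[(iii)] $K_\gamma\preceq C_1nL^{d/2}K_{h/2}+N^{-3}I$ for all
$\gamma\in[h,\infty]$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By scaling, let $h=1$. Note that $L\ge1$. Let $|\zeta|\le c/\sqrt L$ with
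$c\le1$. For small $c$, we have $|\phi(\xi+\zeta)-\phi(\xi)|\le\phi(\xi)/4$ for
all real $\xi$. Moreover,
$g(\xi+\zeta)=g(\xi)\exp(-\xi\cdot\zeta-\zeta\cdot\zeta/2)$. If $b=b(d)$ is large
and $|\xi|>b\sqrt L$, then
\[
|g(\xi+\zeta)|+g(\xi)\le O(e^{-|\xi|^2/4})\le N^{-3}\phi(\xi)/4 .
\]
If $|\xi|\le b\sqrt L$, then $|g(\xi+\zeta)-g(\xi)|\le g(\xi)/2$, provided that
$c$ is small in terms of $b$. In both cases
$|\tilde g(\xi+\zeta)-\tilde g(\xi)|\le\tilde g(\xi)/2$.

(ii) We use $\log(1+s+t)\le\log(1+s)+t$ for $s,t\ge0$, and $h\le\ell$, to get
\begin{align*}
\theta_\ell(\rho,\rho')&\le\ell^d\int\log\big(1+nW\tilde g_h/\ell^d\big)\dd\xi\\
&\le(\ell/h)^d\int\log(1+nWg)\dd\xi+nWN^{-3}\int\phi\dd\xi .
\end{align*}
The function $\log(1+nWg)$ is $O(L)$ everywhere, and its integral outside a ball
of radius $O(\sqrt L)$ is $O(1)$. The right hand side is thus
$O(L^{d/2}\cdot L^{d/2+1})$.

(iii) Let $p$ be the density of $\mathcal N(0,\frac{h^2}2I)$, and let
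$U:=\bigcup_i\ball(x_i,bh\sqrt L)$. For large $b=b(d)$, the numbers
$a_i:=\int_Up(z-x_i)\dd z$ lie in $[1-N^{-3},1]$. For $u\in\R^n$,
\begin{align*}
\Big(\sum_ia_iu_i\Big)^2
&\le\mathrm{vol}(U)\int\Big(\sum_iu_ip(z-x_i)\Big)^2\dd z\\
&=\frac{\mathrm{vol}(U)}{(2\pi h^2)^{d/2}}\,u^\top K_hu
\lesssim nL^{d/2}\,u^\top K_hu .
\end{align*}
Since $(\sum_iu_i)^2\le2(\sum_ia_iu_i)^2+2nN^{-6}\|u\|^2$, we obtain
$K_\infty\preceq O(nL^{d/2})K_h+N^{-3}I$. By the Schur product theorem, this
inequality may be multiplied entrywise by $K_\gamma$. The result is
$K_\gamma\preceq O(nL^{d/2})K_{\gamma'}+N^{-3}I$ with
$\gamma'=(\gamma^{-2}+h^{-2})^{-1/2}\in[h/2,h]$. Now apply \eqref{eq:dyadic}.
\end{proof}

Call a pair $(A,A')$ of subsets of $\R^d$ \emph{separated} if there are
$c\in\R^d$ and $r>0$ with $A\subseteq\ball(c,r)$ and $|z-c|\ge2r$ for all
$z\in A'$. The following lemma is an analogue, for arbitrary point sets, of the
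fact that separated blocks of inverses of elliptic operators have low numerical
rank \citep{bebendorf2003}.

\begin{lemma}\label{lem:block}
For every radial kernel and every separated pair,
$\|M_{AA'}\|_F^2\lesssim L^{d+1}$.
\end{lemma}

\begin{proof}
For $t=0,1,\dots$, let $\ell_t:=2^{-t}r$ and $h_t:=\ell_t/(C_0\sqrt L)$, and
define
\[
\rho_t:=\frac1\tau\int_{(0,h_t]}\tilde g_\gamma\dd\pi(\gamma),\qquad
R_t:=R[\rho_t],\qquad
G_c:=\frac1\tau\int_{(h_0,\infty]}K_\gamma\dd\pi(\gamma).
\]
Then $\rho_t$ is $\ell_t$-local, and $R_t\to I$ because $\pi((0,h_t])\to0$. Let
$\tilde R:=(I+G[\rho_0]+G_c)^{-1}$. Since $M=I-(I+K/\tau)^{-1}$, the resolvent
identity and \eqref{eq:perturb} give $\|M-(I-\tilde R)\|_F\lesssim1$. It thus
suffices to consider
\[
I-\tilde R=(R_0-\tilde R)+\sum_{t\ge0}(R_{t+1}-R_t).
\]

We start with the series. By \eqref{eq:dyadic},
$0\le\rho_t-\rho_{t+1}\le2^d\tau^{-1}\tilde g_{h_{t+1}}$.
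Lemmas~\ref{lem:gauss}(ii) and~\ref{lem:trace} therefore give
\[
\|(R_{t+1}-R_t)_{QQ'}\|_F^2\lesssim L^{d+1}e^{-\dist(Q,Q')/\ell_t}
\]
on an $\ell_t$-grid. Only $O(2^{td})$ cubes $Q$ meet $A$. If $Q$ meets $A$ and
$Q'$ meets $A'$, then $\dist(Q,Q')/\ell_t\ge2^t-2\sqrt d$. Summing over these
cubes, we obtain
\[
\|(R_{t+1}-R_t)_{AA'}\|_F^2\lesssim L^{d+1}\,2^{td}\exp(-2^{t-1}).
\]
The square roots of these bounds sum to $O(L^{(d+1)/2})$.

For the remaining term, let $W:=C_1nL^{d/2}/\tau$ and $\delta:=N^{-3}/\tau$, so
that $nW\lesssim N^3$ and $n\delta\le1$. The function
$\rho':=\rho_0+W\tilde g_{h_1}$ is $\ell_0$-local, and
Lemma~\ref{lem:gauss}(iii) gives $G[\rho_0]+G_c\preceq G[\rho']+\delta I$. Since
$(S+\delta I)^{-1}\succeq S^{-1}-\delta I$ for $S\succeq I$, it follows that
\[
0\preceq R_0-\tilde R\preceq R_0-R[\rho']+\delta I .
\]
We also have $R_0-\tilde R\preceq I$ and hence
$(R_0-\tilde R)^2\preceq R_0-\tilde R$. As $A$ meets $O(1)$ cubes of an
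$\ell_0$-grid, Lemmas~\ref{lem:trace}(i) and~\ref{lem:gauss}(ii) yield
\[
\|(R_0-\tilde R)_{AA'}\|_F^2\le\tr(R_0-\tilde R)_{AA}
\le\tr(R_0-R[\rho'])_{AA}+n\delta\lesssim L^{d+1}.\qedhere
\]
\end{proof}

The next lemma is a version of the semi-separated pair decomposition of
\citet{abam2012}. We include a proof along their lines for completeness.

\begin{lemma}\label{lem:pairs}
For every set $S\subset\R^d$ of at most $n$ points, there is a family of
separated pairs $(A,A')$ of subsets of $S$ with the following properties. Any two
distinct points of $S$ lie on opposite sides of some pair, and each point belongs
to $O(\log(2n))$ pairs.
\end{lemma}

\begin{proof}
Choose $C=C(d)$ such that every ball of radius $2r$ is covered by $C$ balls of
radius $r/2$. If $m:=|S|\le2C$, use all pairs of singletons. Otherwise, let
$\ball(c,r)$ be a smallest ball containing at least $m/(2C)$ points. Then $r>0$,
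and $\ball(c,2r)$ contains fewer than $m/2$ points by minimality. Draw $r'$
uniformly from $[r,2r]$, and split $S$ into $S_1:=S\cap\ball(c,r')$ and
$S_2:=S\setminus S_1$. We recurse on both parts. Each has at most $(1-1/(2C))m$
points, so the recursion has depth $O(\log(2n))$.

It remains to cover $S_1\times S_2$. For $t\ge0$, partition $S_1$ by a grid of
cubes of diameter $r_t:=2^{-t}r$. Pair each non-empty part $A$ with
\[
A':=\{z\in S_2:2r_t\le\dist(z,A)\le6r_t\},
\]
where the upper bound is omitted for $t=0$, and discard the pair if
$A'=\emptyset$. These pairs are separated. Points $x\in S_1$ and $z\in S_2$ are
covered at level $0$ if $|x-z|\ge3r$, and otherwise at the level $t\ge1$ with
$3r_t\le|x-z|<6r_t$.

A point belongs to $O(1)$ pairs per level. It takes part in level $t\ge1$ only if
it lies within $7r_t$ of the boundary of $\ball(c,r')$, which has probability at
most $14\cdot2^{-t}$. Hence, the number $T$ of levels in which it takes part
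satisfies $\E2^{T/2}=O(1)$, conditionally on all earlier splits. By Markov's
inequality, the sum of these numbers along the recursion is $O(\log(2n))$ with
probability at least $1-1/(2n)$. A union bound over the points finishes the
proof.
\end{proof}

We now prepare the lower bounds. \citet{sherstov2023} proved that, for a Boolean
decision tree of depth $q$ on $m$ variables, the absolute values of the Fourier
coefficients of order $j\ge1$ sum to at most
$c^j\big(\binom qj(1+\log m)^{j-1}\big)^{1/2}$, where $c$ is an absolute
constant. The restriction argument of \citet{chattopadhyay2019} transfers this to
biased inputs.

\begin{lemma}\label{lem:tree}
Let $\Psi$ be the multilinear extension of a function $\{\pm1\}^m\to[-1,1]$
computed by a decision tree of depth $q$. For all $\mu\in[-\frac12,\frac12]^m$,
\[
\sum_v|\partial_v\Psi(\mu)|\lesssim\sqrt q,\qquad
\sum_{v\ne w}|\partial_v\partial_w\Psi(\mu)|\lesssim q\sqrt{1+\log m}.
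\]
\end{lemma}

\begin{proof}
A tree with leaves in $[-1,1]$ is an average of trees with leaves in $\{\pm1\}$.
For $\mu=0$, the claim is therefore the cited theorem with $j=1,2$. In general,
treat the variables independently: leave variable $v$ free with probability
$1/2$, and otherwise fix it to a random sign of mean $2\mu_v$. The restricted
function $\Psi'$ is computed by a tree of depth at most $q$, and
$\E\Psi'(u)=\Psi(\mu+u/2)$. Differentiate at $u=0$ and apply the case $\mu=0$ to
$\Psi'$.
\end{proof}

The hard distributions are built from random waves whose frequencies lie on
either side of the cutoff imposed by $\FB$. Let $d\ge2$ and
$k(x,x')=e^{-|x-x'|^2/2}$. Given $b\ge1$ and a large $B$, define $\omega$ and
$\omega_j$ by
\[
B^2=\omega^de^{\omega^2/2+b/2},\qquad\omega_j:=\omega+jb/\omega,\quad j=0,\dots,d.
\]
Fix a Schwartz probability density $p_0$ with $p_0(0)>0$ whose Fourier transform
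is supported in the unit ball. Let $\PX$ have density
$p:=\omega^{-d}p_0(\cdot/\omega)$.

Put $J(t):=\E e^{\ii t\vartheta_1}$ for $\vartheta$ uniform on the unit sphere of
$\R^d$. Let $Z_0,\dots,Z_d$ be independent continuous centered Gaussian fields
with covariances $J(\omega_j|x-x'|)$. For $c=(c_0,\dots,c_d)$, let
$Z^c:=\sum_jc_jZ_j$. Denote by $[x]$ a point nearest to $x$ in the finite grid
$\omega^{-2}\mathbb Z^d\cap[-\omega^2,\omega^2]^d$. Given the fields, let
$Y\in\{\pm1\}$ have conditional mean
\begin{equation}\label{eq:mu}
\mu(x):=\tfrac12\sin\big(2Z^c([x])\big).
\end{equation}
This defines a random distribution $\PP$. For a random function $f$, we write
$\|f\|_*^2:=\E\|f\|_{L_2(\PX)}^2$.

\begin{lemma}\label{lem:waves}
For every $\sigma\in(0,1]$ there is $b=b(\sigma,d)$ such that, for all
sufficiently large $B$ and all $c$ with $|c|=\sigma$,
\[
\|\mu-Z^c\|_*\le3\sigma^3\qquad\text{and}\qquad\|f_B-c_0Z_0\|_*\le4\sigma^3 .
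\]
\end{lemma}

\begin{proof}
For fixed $b$, we have $\|Z_j-Z_j([\cdot])\|_*\to0$ as $B\to\infty$. Indeed,
$1-J(t)\le t^2/2$, and $|X-[X]|\lesssim\omega^{-2}$ with probability tending to
one. The first claim now follows from $|\frac12\sin(2z)-z|\le\frac23|z|^3$ and
$\frac23\sqrt{15}<3$.

Let $\Pi$ be the projection onto $\FB$ in $L_2(\PX)$. It is non-expansive and
$f_B=\Pi\mu$, so it remains to show $\|\Pi Z^c-c_0Z_0\|_*\le\sigma^3$. With the
unitary Fourier transform $\mathrm F$, we have
\begin{equation}\label{eq:norm}
\|f\|_H^2=(2\pi)^{-d/2}\int|\mathrm Ff(\xi)|^2e^{|\xi|^2/2}\dd\xi,
\end{equation}
and $H$ consists of the continuous $f\in L_2(\R^d)$ for which this is finite
\citep[Theorem~10.12]{wendland2005}. Let $\chi$ be a Schwartz function with
$\mathrm F\chi$ supported in $\ball(0,1/\omega)$. Then
$\E\|\chi Z_j\|_{L_2(\R^d)}^2=\|\chi\|_{L_2(\R^d)}^2$ and
$\E|\mathrm F(\chi Z_j)(\xi)|^2=\E|\mathrm F\chi(\xi-\omega_j\vartheta)|^2$. In
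particular, $\mathrm F(\chi Z_j)$ is almost surely supported where
$\big||\xi|-\omega_j\big|\le1/\omega$.

We apply this twice. First, let $\psi:=p_0(\beta\,\cdot/\omega)/p_0(0)$ with
$\beta\in(0,1]$. Since $(\omega+1/\omega)^2\le\omega^2+3$, \eqref{eq:norm} gives
\[
\E\|\psi Z_0\|_H^2\le C_\beta\,\omega^de^{\omega^2/2}=C_\beta e^{-b/2}B^2,
\]
where $C_\beta$ depends only on $\beta$ and $d$. Secondly, for $j\ge1$ we have
$|\xi|^2\ge\omega^2+2(b-1)$ on the support of $\mathrm F(pZ_j)$. Plancherel's
theorem and \eqref{eq:norm} give
\[
\E\sup_{f\in\FB}\langle f,Z_j\rangle_{L_2(\PX)}^2
\lesssim B^2e^{-\omega^2/2-b}\,\omega^{-d}=e^{-b/2},
\]
with a constant independent of $b$.

Let $f:=\Pi Z^c$. Let $f_0:=c_0\psi Z_0$ if $\|\psi Z_0\|_H\le B$, and $f_0:=0$
otherwise, so that $f_0\in\FB$. Expanding $\|Z^c-f\|^2\le\|Z^c-f_0\|^2$ in
$L_2(\PX)$ gives
\[
\|c_0Z_0-f\|^2\le\|c_0Z_0-f_0\|^2+2\sum_{j\ge1}c_j\langle Z_j,f-f_0\rangle .
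\]
We take expectations. Using $\E\|Z_0\|_{L_2(\PX)}^4\le3$ and Markov's inequality
for $\|\psi Z_0\|_H$, we obtain
\[
\|c_0Z_0-f\|_*^2\le\|1-\psi\|_{L_2(\PX)}^2+(3C_\beta e^{-b/2})^{1/2}+O(e^{-b/4}).
\]
The first term does not depend on $\omega$ and tends to zero as $\beta\to0$.
Choosing first $\beta$ and then $b$ makes the right hand side at most $\sigma^6$.
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
\emph{General radial kernels.} Apply Lemma~\ref{lem:pairs} to the set of distinct
points. The entries of $M$ not covered by a pair or its transpose lie in the
diagonal blocks formed by coinciding points. Each such block has identical rows,
so its Frobenius norm equals its spectral norm and is at most $1$. For $u\in\R^n$,
Lemma~\ref{lem:block} therefore gives
\begin{align*}
|u^\top\abs(M)u|
&\le\|u\|^2+\sum_{(A,A')}\|M_{AA'}\|_F\big(\|u_A\|^2+\|u_{A'}\|^2\big)\\
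&\lesssim L^{(d+1)/2}\log(2n)\,\|u\|^2 .
\end{align*}
As $\abs(M)$ is symmetric, this yields $\|\abs(M)\|^2\lesssim L^{d+3}$.

\emph{Gaussian kernels.} By rescaling the points, let the bandwidth be $1$. Put
$\ell:=C_0\sqrt L$, $G:=G[\tilde g/\tau]$ and
$\tilde M:=I-(I+G)^{-1}=R[0]-R[\tilde g/\tau]$. By \eqref{eq:perturb},
\begin{equation}\label{eq:Mtilde}
\|M-\tilde M\|_F\lesssim N^{-2}.
\end{equation}
Let $Q$ be a cube of an $\ell$-grid, translated so that $0\in Q$. Then
$|x_i|^2\lesssim L$ for $x_i\in Q$. In the expansion
\[
K_{ij}=e^{-|x_i|^2/2}e^{-|x_j|^2/2}\sum_{m\ge0}\frac{(x_i\cdot x_j)^m}{m!},
\]
every term is positive semidefinite. The terms with $m\le m_0$ together have rank
at most $\binom{m_0+d}{d}$. For a suitable $m_0=O(L)$, the diagonal entries of
the remainder on $Q$ are at most $(e|x_i|^2/m_0)^{m_0}\le1/N$, by the Poisson
tail bound. In view of \eqref{eq:perturb}, $G_{QQ}$ is thus the sum of two
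positive semidefinite matrices, one of rank $O(L^d)$ and one of trace $O(1)$.

Since $((I+G)^{-1})_{QQ}\succeq(I+G_{QQ})^{-1}$, Weyl's inequality gives
\[
\tr\tilde M_{QQ}\le\tr\big(G_{QQ}(I+G_{QQ})^{-1}\big)\lesssim L^d .
\]
Lemmas~\ref{lem:ct} and~\ref{lem:trace}(ii) now yield
\begin{equation}\label{eq:gaussblocks}
\|\tilde M_{QQ'}\|\le e^{-\dist(Q,Q')/\ell},\qquad
\|\tilde M_{QQ'}\|_F^2\lesssim L^de^{-\dist(Q,Q')/\ell},
\end{equation}
as well as $\|\abs(\tilde M)\|\lesssim L^{d/2}$. The claim follows from
\eqref{eq:Mtilde}.

\emph{Mat\'ern kernels.} Let $s:=\nu+d/2$. After rescaling the points,
$K/\tau=G[\rho_\infty]$, where for a normalizing constant $c=c(d,\nu)$ we define
\[
\rho_h:=\frac c\tau\,P_h^{-s/d},\qquad P_h(\xi):=(1+\xi\cdot\xi)^d+h^{-2d},\qquad
h\in(0,1]\cup\{\infty\}.
\]
For $h\le1$, we have $P_h(\xi)\asymp(|\xi|+1/h)^{2d}$ on $\R^d$. It follows that
$|P_h(\xi+\zeta)-P_h(\xi)|\lesssim bP_h(\xi)$ whenever $|\zeta|\le b/h$ and
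$b\le1$. Hence, $\rho_h$ is $Ch$-local for some $C=C(d,\nu)$. In the same way,
$\rho_\infty$ is $C$-local.

Consider two consecutive members $h<h'$ of the sequence
$2^{-T},\dots,\frac12,1,\infty$. Then
\[
0\le\log\frac{\rho_{h'}(\xi)}{\rho_h(\xi)}
\le\frac sd\cdot\frac{h^{-2d}}{P_{h'}(\xi)}\lesssim(1+h|\xi|)^{-2d},
\]
so $\theta_{2Ch}(\rho_h,\rho_{h'})\lesssim1$. Lemma~\ref{lem:trace} gives
$\|\abs(R[\rho_h]-R[\rho_{h'}])\|\lesssim1$. For $h=2^{-T}$ and a suitable
$T=O(L)$, we also have
\[
\|\abs(I-R[\rho_h])\|\le\|I-R[\rho_h]\|_F\le\tr G[\rho_h]
\lesssim nh^{2\nu}/\tau\le1 .
\]
The matrix $M=I-R[\rho_\infty]$ is the sum of these $T+2$ matrices, and so
$\|\abs(M)\|\lesssim L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to achieve errors $O(\eps)$, since $\eps$ can then be divided by a
constant.

\emph{Reduction to ridge regression.} Let $n:=\lceil B^4/\eps^4\rceil$, let
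$m:=\lceil1/\eps\rceil$, and let $\lambda_j:=j\eps/B^2$ for $j=1,\dots,m$. Define
\[
T(\lambda):=\inf_{f\in H}\risk(f)+\lambda\|f\|_H^2,\qquad
T_n(\lambda):=\inf_{f\in H}\risk_n(f)+\lambda\|f\|_H^2,
\]
where $\risk_n$ is the empirical risk on the whole pool. For $\lambda>0$, call
the minimizers $f_\lambda$ and $f_{n,\lambda}$. Both have norm at most
$\lambda^{-1/2}$.

By Lagrange duality, $\risk_B=\max_{\lambda\ge0}(T(\lambda)-\lambda B^2)$. A
maximizer satisfies $\lambda B^2\le1$ because $T\le1$ and $\risk_B\ge0$. Since
$T$ is non-decreasing, rounding it up to some $\lambda_j$ shows
\begin{equation}\label{eq:dual}
\risk_B-\eps\le\max_j\big(T(\lambda_j)-\lambda_jB^2\big)\le\risk_B .
\end{equation}

Let $\delta_1$ be the supremum of $|\risk_n(f)-\risk(f)|$ over
$\|f\|_H\le\lambda_1^{-1/2}$. With $k_x:=k(x,\cdot)$, we have
\[
(y-f(x))^2=y^2-2\langle f,yk_x\rangle+\langle f\otimes f,k_x\otimes k_x\rangle .
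\]
The variables $Y^2$, $Yk_X$ and $k_X\otimes k_X$ take values in the unit balls of
Hilbert spaces, so their empirical means have expected error at most $n^{-1/2}$.
Hence, $\E\delta_1\le4/(\lambda_1\sqrt n)\le4\eps$. Moreover,
$|T_n(\lambda_j)-T(\lambda_j)|\le\delta_1$ for all $j$.

\emph{Estimating $T_n(\lambda_j)$.} Let $M$ be the smoother matrix of the pool
for $\tau:=n\lambda_j\ge1$. It does not depend on the labels, we have
$L\lesssim\log(B/\eps)$, and
\[
T_n(\lambda_j)=\big(\|y\|^2-y^\top My\big)/n .
\]
One random label gives an unbiased estimate of $\|y\|^2/n$ with values in
$[0,1]$. For the second term, let $\Sigma:=\sum_{u,v}|M_{uv}|$, draw $(u,v)$ with
probability $|M_{uv}|/\Sigma$, and return $(\Sigma/n)\sign(M_{uv})y_uy_v$. This is
unbiased, and its absolute value is at most $\Sigma/n\le\|\abs(M)\|$. By
Theorem~\ref{thm:weights}, an average of $O(L^\kappa)$ copies has variance
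$O(1)$.

For a Gaussian kernel, we can reach variance $O(1)$ with $O(L^{d/2})$ labels by
using all pairs within a sample, as do \citet{kong2018} and \citet{aaronson2018}.
By \eqref{eq:Mtilde}, replacing $M$ by $\tilde M$ causes a bias of only
$O(n^{-2})$. Let $n_Q$ be the number of pool points in the cube $Q$ from
\eqref{eq:gaussblocks}, and put
\[
a_{QQ'}:=\sqrt{n_Qn_{Q'}}\,e^{-\dist(Q,Q')/(2\ell)},\qquad
a:=\sum_{Q,Q'}a_{QQ'}\lesssim n .
\]
Draw $(Q,Q')$ with probability $a_{QQ'}/a$. Then draw $s:=\lceil L^{d/2}\rceil$
indices $i_1,\dots,i_s$ independently and uniformly from the points in $Q$, and
set $z:=(n_Q/s)\sum_ty_{i_t}e_{i_t}$. Define $z'$ independently in the same way
for $Q'$. Conditionally on the pool and on $(Q,Q')$, we have $\E z=y_Q$ and
$\E zz^\top\preceq y_Qy_Q^\top+(n_Q/s)I$, and likewise for $z'$. Therefore,
\[
\E\big(z^\top\tilde M_{QQ'}z'\big)^2
\le n_Qn_{Q'}\big(3\|\tilde M_{QQ'}\|^2+s^{-2}\|\tilde M_{QQ'}\|_F^2\big)
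\lesssim a_{QQ'}^2
\]
by \eqref{eq:gaussblocks}. Thus, $a\,z^\top\tilde M_{QQ'}z'/(n\,a_{QQ'})$ is
unbiased for $y^\top\tilde My/n$ and has second moment $O(1)$.

\emph{The error estimator.} For each $j$, let $\hat T_j$ be the average of
$\lceil\eps^{-3}\rceil$ independent estimates of $T_n(\lambda_j)$ of the above
kind, each of variance $O(1)$. Then $\delta_2:=\max_j|\hat T_j-T_n(\lambda_j)|$
satisfies
\[
\E\delta_2\le\Big(\sum_j\E(\hat T_j-T_n(\lambda_j))^2\Big)^{1/2}
\lesssim(m\eps^3)^{1/2}\lesssim\eps .
\]
We return $\hat\risk:=\max_j(\hat T_j-\lambda_jB^2)$. By \eqref{eq:dual},
$|\hat\risk-\risk_B|\le\eps+\delta_1+\delta_2$. The number of labels is
$O(\eps^{-4}L^\kappa)$, and $O(\eps^{-4}L^{d/2})$ for a Gaussian kernel.

\emph{The local learner.} Run the error estimator, and let $\hat\lambda$ be the
$\lambda_j$ attaining the maximum. Since the objective is quadratic,
\[
\|f-f_\lambda\|_{L_2(\PX)}^2\le\risk(f)+\lambda\|f\|_H^2-T(\lambda)
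\qquad\text{for all }f\in H .
\]
For $\lambda=\hat\lambda$, the right hand side is at most
$\eps+2\delta_1+2\delta_2$ if $f=f_B$, by \eqref{eq:dual}, and at most
$2\delta_1$ if $f=f_{n,\hat\lambda}$. Hence,
$\E\|f_{n,\hat\lambda}-f_B\|_{L_2(\PX)}^2\lesssim\eps$.

We have $f_{n,\lambda}(x)=\sum_iw_i^\lambda(x)y_i$ with
$w^\lambda(x):=(K+n\lambda I)^{-1}(k(x_i,x))_i$. Given $x$, let
$w:=w^{\hat\lambda}(x)$. Draw $q'$ independent indices with probabilities
$|w_i|/\|w\|_1$, and let $\hat f(x)$ be the average of the corresponding values
$\|w\|_1\sign(w_i)y_i$. Then
\begin{equation}\label{eq:sampling}
\E\big(\hat f(X)-f_{n,\hat\lambda}(X)\big)^2
\le\frac1{q'}\sum_{j=1}^m\E\|w^{\lambda_j}(X)\|_1^2 .
\end{equation}
Let $M^+$ be the smoother matrix of the $n+1$ points $x_1,\dots,x_n,X$ for
$\tau=n\lambda_j$. Block inversion gives
$M^+_{n+1,i}=\tau w_i^{\lambda_j}(X)/S$ for $i\le n$, where the Schur complement
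$S$ lies in $[\tau,\tau+1]$. Since $\tau\ge1$, we get
$|w_i^{\lambda_j}(X)|\le2|M^+_{n+1,i}|$. The $n+1$ points are exchangeable, so
Theorem~\ref{thm:weights} yields
\[
\E\|w^{\lambda_j}(X)\|_1^2
\le\frac4{n+1}\,\E\sum_u\Big(\sum_v|M^+_{uv}|\Big)^2\lesssim\log^\kappa(B/\eps).
\]
With $q':=\lceil\eps^{-2}\log^\kappa(B/\eps)\rceil$, the right hand side of
\eqref{eq:sampling} is $O(\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By rescaling, let the bandwidth be $1$. We use the random distributions
\eqref{eq:mu} with a small $\sigma=\sigma(d)$ and with $b$ from
Lemma~\ref{lem:waves}. Then $\omega^2\asymp\log B$, and $\PX$ depends neither on
the fields nor on $c$. The combination of Gaussian calculus with Fourier bounds
for decision trees follows \citet{raz2019} and \citet{bansal2021}.

\emph{A small covariance.} Define
\[
\Gamma(t):=\sum_{j=0}^d(-1)^j\binom djJ(\omega_jt),\qquad t\ge0 .
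\]
Fourier transforms of smooth densities on the sphere decay like $t^{-(d-1)/2}$
\citep[Chapter~VIII]{stein1993}, so $|J(t)|+|J^{(d)}(t)|\lesssim t^{-(d-1)/2}$.
For $t\ge\omega$, each term of $\Gamma(t)$ is thus $O(\omega^{-(d-1)})$. For
$0<t<\omega$, we use that $\Gamma(t)$ is a $d$-th finite difference of $J$ with
step $bt/\omega$, which gives
\[
|\Gamma(t)|\lesssim(t/\omega)^d(\omega t)^{-(d-1)/2}
=(t/\omega)^{(d+1)/2}\,\omega^{-(d-1)}.
\]
Altogether,
\begin{equation}\label{eq:Gamma}
\Gamma(0)=0\qquad\text{and}\qquad\sup_{t\ge0}|\Gamma(t)|\lesssim\omega^{-(d-1)}.
\end{equation}

\emph{Algorithms as decision trees.} Consider an algorithm with $q$ queries and
output in $[-1,1]$. Condition on the inputs of the pool, the test point and the
random seed, which are all independent of the fields. For every grid point $z$
and $a\in\{1,\dots,q\}$, introduce a sign variable indexed by $v=(z,a)$. It
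supplies the label of the $a$-th distinct queried pool point $x_i$ with
$[x_i]=z$. Given the fields, let these variables be independent with means
$\frac12\sin(2Z^c(z))$. This reproduces the distribution of the answers.

The algorithm is now a decision tree of depth $q$ on $O(q\omega^{4d})$ variables.
Let $\Psi$ be its multilinear extension. Given the fields, its expected output is
$\Phi(V)$, where
\[
V_{(z,a)}:=Z^c(z),\qquad\Phi(u):=\Psi\big((\tfrac12\sin(2u_v))_v\big).
\]
By Lemma~\ref{lem:tree} and the chain rule, we have everywhere
\begin{equation}\label{eq:Phi}
\sum_v|\partial_v\Phi|\lesssim\sqrt q,\qquad
\sum_{v\ne w}|\partial_v\partial_w\Phi|\lesssim q\sqrt{\log(q\omega)} .
\end{equation}

\emph{Proof of (i).} Let $c_j:=\sigma/\sqrt{d+1}$ for all $j$, and let
$U:=\sum_j(-1)^j\binom djZ_j$. Then
\[
\E U(x)^2\le4^d,\qquad\E U(x)Z_0(x)=1,\qquad\E U(x)Z^c(z)=c_0\Gamma(|x-z|).
\]
Let $\bar f$ be the output of an $\eps_0$-local learner, clipped to $[-1,1]$.
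Clipping is non-expansive and changes a number $t$ by at most $|t|^3$. Hence,
Lemma~\ref{lem:waves} gives $\|\bar f-c_0Z_0\|_*\le\sqrt{\eps_0}+8\sigma^3$. If
$\sigma$ and then $\eps_0$ are small in terms of $d$, it follows that
\[
\E\,U(X)\bar f(X)\ge c_0-2^d\big(\sqrt{\eps_0}+8\sigma^3\big)\ge c_0/2 .
\]
On the other hand, under the above conditioning, Gaussian integration by parts
together with \eqref{eq:Gamma} and \eqref{eq:Phi} gives
\[
\E\,U(x)\Phi(V)=\sum_v\E[U(x)V_v]\;\E\,\partial_v\Phi(V)
\lesssim c_0\,\omega^{-(d-1)}\sqrt q .
\]
Averaging over the conditioning and comparing the two bounds yields
$q\gtrsim\omega^{2(d-1)}\asymp(\log B)^{d-1}$.

\emph{Proof of (ii).} Define $c^+$ by $(c_j^+)^2:=\sigma^22^{1-d}\binom dj$ for
even $j$ and $c_j^+:=0$ for odd $j$. Define $c^-$ in the same way with the
parities exchanged. Both vectors have norm $\sigma$. Since $Y^2=1$, we have
$\risk_B=1-2\langle\mu,f_B\rangle+\|f_B\|^2$ in $L_2(\PX)$. Lemma~\ref{lem:waves}
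and the independence of the fields thus give
\[
\E_\pm\risk_B=1-(c_0^\pm)^2+O(\sigma^4)
\]
with an absolute constant. Here $(c_0^+)^2=2^{1-d}\sigma^2$ and $c_0^-=0$. Let
$\hat\risk$ be an $\eps_0$-error estimator, without loss of generality with
values in $[0,1]$. For small $\sigma$ and $\eps_0$, we obtain
\begin{equation}\label{eq:gap}
|\E_+\hat\risk-\E_-\hat\risk|\ge2^{-d}\sigma^2 .
\end{equation}

Let $V^+$ and $V^-$ be independent versions of $V$ for $c^+$ and $c^-$, with
covariance matrices $\Sigma^+$ and $\Sigma^-$. The Gaussian interpolation formula
reads
\[
\E\Phi(V^+)-\E\Phi(V^-)=\frac12\int_0^1\sum_{v,w}(\Sigma^+-\Sigma^-)_{vw}\,
\E\,\partial_v\partial_w\Phi\big(\sqrt s\,V^++\sqrt{1-s}\,V^-\big)\dd s .
\]
For $v=(z,a)$ and $w=(z',a')$, we have
$(\Sigma^+-\Sigma^-)_{vw}=2^{1-d}\sigma^2\Gamma(|z-z'|)$. By \eqref{eq:Gamma},
the terms with $v=w$ vanish. By \eqref{eq:Gamma} and \eqref{eq:Phi}, the rest is
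$O(\sigma^2\omega^{-(d-1)}q\sqrt{\log(q\omega)})$. Averaging over the
conditioning and using \eqref{eq:gap}, we arrive at
\[
q\sqrt{\log(q\omega)}\gtrsim\omega^{d-1}.
\]
Either $q\ge\omega^{d-1}$, or $\log(q\omega)\lesssim\log\omega$. In both cases,
$q\gtrsim\omega^{d-1}/\sqrt{\log\omega}$, which is the assertion because
$\omega^2\asymp\log B$.
\end{proof}

\end{document}
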